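# Approximating the Variance Explained by Nested Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tatti and Gionis describe a weighted graph by $k$ nested communities around a source, and they score the description by the variance that it leaves unexplained. On many sparse graphs, the description with a single community is already nearly optimal for this score. We therefore ask how well one can approximate the variance that the communities *do* explain.

We consider one source vertex and non-negative weights. In general, no finite ratio is achievable unless P = NP. We thus assume that some subgraph has at least four times the average degree of the whole graph. For such graphs on $n$ vertices, the peeling heuristic of Tatti and Gionis has worst-case ratio $\Theta(\min\{k,\log n\})$. For fixed $k$ this is optimal up to an absolute constant, assuming the Small-Set Expansion Hypothesis and P ≠ NP. For large $k$ it is not optimal: we give a polynomial-time algorithm with ratio $O(\log n/\log\log n)$. As evidence that this is the right answer for $k\ge\log n$, we show that any asymptotic improvement would solve a planted detection problem on which polynomials of polylogarithmic degree provably fail.

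## 1 Introduction

A graph often has no single best community around a given vertex. Tatti and Gionis [20] proposed to report a whole sequence of communities, each one larger and sparser than the previous one. Such a sequence splits the vertex pairs into segments, and its score is the sum of squared deviations of the weights from their segment means. To find a sequence, they order the vertices by repeatedly peeling off a vertex of smallest degree, and then they segment the order optimally.

It is natural to look for an approximation guarantee for this score, but on sparse graphs such a guarantee says little. Consider an unweighted graph with $n$ vertices and $m$ edges in which every subgraph has average degree $o(\sqrt{m/\log n})$. It follows from Proposition 2 below that putting all vertices into one community is a $(1+o(1))$-approximation. Even an approximation scheme for the score may return this answer and discover nothing.

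We measure a sequence by its *gain* instead, that is, by how much it improves on the one-community score. In the language of regression, this is the explained variance. Our question is how much of the optimal gain can be found in polynomial time, and whether peeling finds that much.

We study this question for a single source vertex and non-negative weights. Some further assumption is needed, as it is NP-hard even to decide whether a positive gain exists. We assume that the graph is *uneven*, meaning that some subgraph has at least four times the overall average degree. For uneven graphs we obtain the following ratios.

| Number of communities | Peeling | Our algorithm | Lower bound |
|---|---|---|---|
| fixed $k$ | $\Theta(k)$ | $O(k)$ | $\Omega(k)$, under the Small-Set Expansion Hypothesis and P ≠ NP |
| $k\ge\log n$ | $\Theta(\log n)$ | $O(\log n/\log\log n)$ | $\Omega(\log n/\log\log n)$, low-degree evidence only |

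The starting point is a formula for the explained sum of squares. For each size $2,4,8,\dots$, divide the weight of the heaviest subgraph of that size by the size. Up to a constant factor, $k$ communities explain the sum of the $k$ largest squares of these numbers. Each number is an instance of the notoriously difficult densest subgraph problem with a size constraint, but we only need their sum. Peeling secures the largest term. Our algorithm rests on the fact that dense subgraphs cannot hide at too many sizes at once. Roughly speaking, for every size at which we find one, we miss only $O(\log n/\log\log n)$ others.

Section 2 fixes the notation, and Section 3 states the problem. Section 4 contains the algorithms, followed by the hardness proofs. We discuss earlier work in Section 5 and open questions in Section 6.

## 2 Preliminaries

A graph $G$ consists of a set $V$ of $n$ vertices, a source $s\in V$, and a rational weight $w(e)\ge0$ for every pair $e$ of distinct vertices. Non-edges have weight $0$. For a set $F$ of pairs, $w(F)$ is its total weight and $d(F)=w(F)/|F|$ is its density. For $X\subseteq V$ we let $E(X)$ be the set of all pairs in $X$, and we abbreviate $w(X)=w(E(X))$ and $d(X)=d(E(X))$. We assume that $W=w(V)>0$. Degrees are weighted, logarithms are binary, $\|\cdot\|$ is the Euclidean or spectral norm, and $L=\lceil\log n\rceil$.

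A non-empty set $X$ is *$\rho$-heavy* if $w(X)\ge\rho|X|$. We write $\rho^*=\max_X w(X)/|X|$. The set $\mathrm{core}_\rho(X)$ is what remains of $X$ after repeatedly deleting a vertex whose degree within the current set is below $\rho$. It is either empty or $\rho/2$-heavy.

Let $k\ge2$. A *sequence of nested communities* $\mathcal V$ is a chain
$$\{s\}=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_{k'}=V,\qquad k'\le k,\qquad d(V_1)>\dots>d(V_{k'}).$$
Its *segments* are the sets $E_i=E(V_i)\setminus E(V_{i-1})$, and its score is
$$q(\mathcal V)=\sum_i\sum_{e\in E_i}\bigl(w(e)-d(E_i)\bigr)^2=\|w\|^2-\sigma(\mathcal V),\qquad\text{where}\quad \sigma(\mathcal V)=\sum_i w(E_i)\,d(E_i).$$
This is the setting of [20], except that we allow fewer than $k$ communities.

We use the segmentation routine of [13, 20], which we call Segment. Given a vertex order that starts with $s$, it finds in polynomial time the best chain of at most $k$ prefixes whose segment densities decrease. Decreasing segment densities imply decreasing $d(V_i)$. All our results hold whichever of these two constraints is imposed.

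Let $f$ be a non-zero, non-negative function on pairs that is constant on each segment of some chain of at most $k$ prefixes, with values that do not increase outwards. The output $\mathcal V$ of Segment fits $w$ at least as well as any positive multiple of $f$. Choosing the best multiple gives
$$\sigma(\mathcal V)\ge\langle w,f\rangle^2/\|f\|^2.\tag{1}$$

## 3 The Gain of Nested Communities

Let $\mathcal B$ be the sequence with the single community $V$, and let $\sigma_0=\sigma(\mathcal B)=W^2/\binom n2$.

**Problem 1.** Given $G$ and $k$, find a sequence $\mathcal V$ maximizing the *gain*
$$g(\mathcal V)=q(\mathcal B)-q(\mathcal V)=\sigma(\mathcal V)-\sigma_0.$$

We denote the optimum by $g_k^*$. An algorithm has *ratio* $\alpha$ if its gain is always at least $g_k^*/\alpha$. Problem 1 has the same optimal solutions as minimizing $q$, but the trivial sequence is now worth nothing. On general graphs, the problem cannot be approximated at all.

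**Proposition 1.** *For every $k\ge2$, deciding whether $g_k^*>0$ is NP-hard.*

The proof is in Section 4.4. In the hard instances it is unclear whether any community is denser than the whole graph. The following definition excludes this situation.

**Definition 1.** A graph is *uneven* if $\rho^*\ge4W/n$.

For example, an unweighted graph of average degree 7 is uneven as soon as it contains a clique on 29 vertices. Since $\rho^*\le W/2$, an uneven graph has $n\ge8$, and so
$$\sigma_0=2\Bigl(\frac Wn\Bigr)^2\frac n{n-1}\le\frac{(\rho^*)^2}7.\tag{2}$$

## 4 Algorithms for Maximizing the Gain

We first express the gain through dense subgraphs of different sizes. We then use this connection to analyze peeling, to construct a better order, and to prove the lower bounds.

### 4.1 Gain and Dense Subgraphs

The *profile* of a family $\mathcal C$ of vertex sets is the sequence
$$a_j=2^{-j}\max\bigl\{w(X): X\in\mathcal C\cup\{\emptyset\},\ |X|\le2^j\bigr\},\qquad j=0,1,2,\dots$$
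We call $j$ a *scale*. Note that $a_0=0$ and that $a_j\to0$. Let $P_k(\mathcal C)$ be the sum of the $k$ largest numbers $a_j^2$. The profile of the family of all vertex sets is denoted by $\delta_j$. Clearly $a_j\le\delta_j\le\rho^*$.

**Proposition 2.** *Let $\mathcal V$ be a sequence of nested communities, let $a_j$ be the profile of its communities, and let $J=\{\lceil\log|V_i|\rceil: i\ge1\}$. Then*
$$\sigma(\mathcal V)\le8\sum_{j\in J}a_j^2.$$
*Here $J\subseteq\{1,\dots,L\}$ and $|J|\le k$.*

*Proof.* Fix $j\in J$, and consider the communities with $2^{j-1}<|V_i|\le2^j$. Each of them has at least $4^j/8$ pairs. Since the densities $d(V_i)$ decrease, we have $d(E_i)\le d(V_i)\le8a_j2^{-j}$. The segments of these communities are disjoint and lie in the largest of them, so their total weight is at most $2^ja_j$. Hence they contribute at most $8a_j^2$ to $\sigma(\mathcal V)$. ∎

The converse holds even if the sets in the family are not nested.

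**Proposition 3.** *Given a family $\mathcal C$, we can compute, in time polynomial in the size of $G$ and $\mathcal C$, an order on which Segment achieves $\sigma\ge P_k(\mathcal C)/12$ for every $k\ge2$.*

*Proof.* Let $X_j$ attain $a_j$, with $X_j=X_L$ for $j>L$. Choose an order in which all the sets $U_j=\{s\}\cup X_1\cup\dots\cup X_j$ are prefixes. As $|U_j|<2^{j+1}$, we have $|E(U_j)|\le2\cdot4^j$.

Let $J$ consist of the $k-1$ scales with the largest $a_j$, and let $A=\sum_{j\in J}a_j^2\ge P_k(\mathcal C)/2$. We may assume that $A>0$. The function $f=\sum_{j\in J}a_j2^{-j}\mathbf 1_{E(U_j)}$ satisfies $\langle w,f\rangle\ge A$ and
$$\|f\|^2\le2\sum_{i,j\in J}a_ia_j2^{-|i-j|}\le\sum_{i,j\in J}(a_i^2+a_j^2)2^{-|i-j|}\le6A.$$
Now (1) gives $\sigma\ge A/6$. ∎

In particular, $g_k^*+\sigma_0$ lies between $1/12$ and $8$ times the sum of the $k$ largest numbers $\delta_j^2$.

### 4.2 The Peeling Order

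Let Peel be the algorithm of [20]. It repeatedly removes a non-source vertex of smallest degree, and it applies Segment to the reversed removal order, with $s$ placed first.

**Proposition 4.** *On uneven graphs, Peel has ratio $80\min\{k,L\}$. This is tight up to a constant factor.*

*Proof.* We begin with Charikar's argument [10]. Let $X$ attain $\rho^*$. Every vertex of $X$ has degree at least $\rho^*$ within $X$. Let $Y\supseteq X$ be the set that remains just before the first vertex of $X$ is removed. All non-source vertices of $Y$ have degree at least $\rho^*$ within $Y$, so $w(Y)\ge\rho^*(|Y|-1)/2$. By (1) with $f=\mathbf 1_{E(Y)}$, the output of Peel satisfies
$$\sigma\ge(\rho^*)^2\,\frac{|Y|-1}{2|Y|}\ge\frac{(\rho^*)^2}4.\tag{3}$$
By (2), its gain is at least $(\rho^*)^2/10$. On the other hand, Proposition 2 gives $g_k^*\le8\min\{k,L\}(\rho^*)^2$.

For tightness, let $t=2^h\ge2$. Take a clique on $t+1$ vertices, including $s$, with all weights $2/t$. Add a perfect matching with unit weights on $t$ new vertices, and add isolated vertices until $n=16t$. Then $W\le2t$ and $\rho^*=1$, so the graph is uneven.

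Peel removes the clique last. Hence a prefix with at most $2^j$ vertices has weight at most $4^j/t$ if $j\le h$, and at most $2t$ in any case. The profile of the prefixes is thus at most $2\cdot2^{-|j-h|}$, and Peel gains $O(1)$ by Proposition 2. However, the matching gives $\delta_j\ge1/2$ for $1\le j\le h$. By Proposition 3 and (2), we have $g_k^*\ge\min\{k,h\}/48-1/7$. ∎

The guarantee uses only one of the $k$ scales. Nevertheless, for fixed $k$ we should not expect an efficient algorithm to do essentially better.

**Proposition 5.** *Assume the Small-Set Expansion Hypothesis and P ≠ NP. There is an absolute constant $c_1>0$ such that, for every sufficiently large fixed $k$, no polynomial-time algorithm has ratio $c_1k$ on uneven graphs.*

We state the hypothesis and prove the proposition in Section 4.4.

### 4.3 A Better Order for Many Communities

Proposition 5 may suggest that the ratio $\log n$ is optimal when $k$ is unrestricted. Our main result is that it is not.

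**Proposition 6.** *There is a deterministic polynomial-time algorithm that, given an uneven graph and any $k\ge2$, has ratio $O(\min\{k,\log n/\log\log n\})$.*

By Proposition 3, it is enough to collect a family with a large profile. Throughout this subsection we set
$$T=\lceil10L/\log L\rceil\qquad\text{and}\qquad\Lambda=L^{1/10},$$
so that $n^{1/T}\le\Lambda$ and $4\sqrt\Lambda\le4^T$.

We need two lemmas. The first deals with bounded degrees, where $T$ steps of the power method find a weaker and larger substitute for any heavy set. It adapts known local methods [1, 3, 17].

**Lemma 1.** *Given $Z\subseteq V$, we can compute in polynomial time a list $\mathcal L(Z)$ of subsets of $Z$ with the following property for all $\rho,\Delta>0$. If all degrees in $G[Z]$ are at most $\Delta\rho$ and $X\subseteq Z$ is $\rho$-heavy, then $\mathcal L(Z)$ contains a $\rho/(8\Lambda\Delta)$-heavy set with at most $|X|\Delta^{2T+1}$ vertices.*

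*Proof.* Let $A$ be the weight matrix of $G[Z]$. For each non-isolated vertex $v$, let $p_t=A^t\mathbf 1_{\{v\}}$, and let $x$ and $y$ be the unit vectors in the directions of $p_{T-1}$ and $p_T$. Take each set of the form $Q=\{u:\max(x_u,y_u)\ge\tau\}$, repeatedly remove from it a vertex of smallest degree, and list all the sets encountered.

To verify the property, scale the weights so that $\rho=1$. Note that $\Delta\ge2$. Let $\phi\ge0$ be a unit leading eigenvector of $G[X]$, extended by zeros. Then $A\phi\ge2\phi$ entrywise. Choose $v$ with $\phi_v\ge|X|^{-1/2}$. For this $v$,
$$\|p_t\|\ge\langle p_t,\phi\rangle\ge2^t|X|^{-1/2}\qquad\text{and}\qquad\|p_t\|_1\le\Delta^t.$$
Hence both $\|x\|_1$ and $\|y\|_1$ are at most $M=|X|^{1/2}(\Delta/2)^T$.

Since $\|p_t\|^2=\langle p_{t-1},p_{t+1}\rangle\le\|p_{t-1}\|\,\|p_{t+1}\|$, the ratios $\|p_t\|/\|p_{t-1}\|$ do not decrease. Therefore
$$y^\top Ax=\|p_T\|/\|p_{T-1}\|\ge\|p_T\|^{1/T}\ge2/\sqrt\Lambda.$$

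Consider the set $Q$ for $\tau=1/(2\sqrt\Lambda\,\Delta M)$. Its size is at most
$$2M/\tau=4\sqrt\Lambda\,\Delta M^2\le|X|\Delta^{2T+1}.$$
The terms of $y^\top Ax$ with an index outside $Q$ add up to at most $2\tau\Delta M=1/\sqrt\Lambda$. Thus the submatrix $A_Q$ has norm at least $1/\sqrt\Lambda$.

Let $\kappa$ be the largest degree of a vertex at the moment of its removal from $Q$. Orient each edge away from the endpoint that is removed first. This gives $A_Q=R+R^\top$, where $R\ge0$ has row sums at most $\kappa$ and column sums at most $\Delta$. It follows that $\|A_Q\|\le2\sqrt{\kappa\Delta}$, and so $\kappa\ge1/(4\Lambda\Delta)$. The set that remains when the smallest degree equals $\kappa$ is $\kappa/2$-heavy. ∎

Vertices of high degree have to be treated separately, which is the purpose of Algorithm 1. It maintains a set $Z$ that should retain much of the weight of every small heavy set. In one round it keeps the vertices of highest degree, the sets found by Lemma 1 among the other vertices, and everything that is strongly attached to these. It discards the rest. Ties are broken by a fixed rule.

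> **Algorithm 1: Zoom.**
>
> **Input:** a threshold $\rho>0$ and a set $B\subseteq\{0,\dots,L\}$.
>
> 1. Set $\theta\leftarrow\rho/(32\Lambda^2)$ and $Z\leftarrow\mathrm{core}_\rho(V)$.
> 2. For each $b\in B$, in decreasing order, perform steps 3–6.
> 3. Let $H$ be the $\min\{2^b,|Z|\}$ vertices of highest degree in $G[Z]$.
> 4. Set $U\leftarrow\emptyset$. While $\mathcal L(Z\setminus(H\cup U))$ contains a $\theta$-heavy set with at most $2^{b-T}$ vertices, add one such set to $U$.
> 5. Set $K\leftarrow H\cup U$. While some vertex of $Z\setminus K$ has total weight at least $\rho$ to $K$, add one such vertex to $K$.
> 6. Set $Z\leftarrow\mathrm{core}_\rho(K)$.

We run Zoom for every $\rho\in\mathcal R=\{W2^{-h}:0\le h\le3L+1\}$ and for *every* $B\subseteq\{0,\dots,L\}$. This takes $O(n\log n)$ runs. Let $\mathcal C$ consist of all values ever taken by $Z$, $U$ and $K$, and let $a_j$ be its profile. We compare the scales that exist with the scales that we find by writing
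$$N(\alpha)=|\{j\le L:\delta_j\ge\alpha\}|\qquad\text{and}\qquad\hat N(\alpha)=|\{j:a_j\ge\alpha\}|.$$

The idea of the analysis is that $U$ and $K$ grow in small steps. If either of them grows too much, it supplies heavy sets at all the scales that it passes. Otherwise $Z$ shrinks.

**Lemma 2.** *Let $\rho\in\mathcal R$ and $\theta=\rho/(32\Lambda^2)$. If $\hat N(\theta/2)<T$, then $N(3\rho)\le14\,T\,\hat N(\rho/4)$.*

*Proof.* Call a scale $i$ *found* if $a_i\ge\rho/4$, and call a maximal interval of found scales a *block*. If at least $\log\Lambda$ scales are found, then $N(3\rho)\le L\le T\log\Lambda$ and we are done. Hence we may assume that every block has length less than $\log\Lambda$.

Fix a scale $j$ with $\delta_j\ge3\rho$. We will show that some block $[p,p']$, of length $r=p'-p+1$, satisfies
$$p-13rT<j<p'.\tag{4}$$
A block satisfies (4) for at most $14rT$ values of $j$, so this proves the lemma.

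Choose $X$ with $|X|\le2^j$ and $w(X)\ge3\rho2^j$. We select the elements of $B$ one at a time while maintaining the invariant
$$w(X\cap Z)\ge w(X)-2\rho\,|X\setminus Z|.\tag{5}$$
Since all choices of $B$ are tried, all the values of $Z$, $U$ and $K$ below belong to $\mathcal C$. Deleting a vertex of degree below $\rho$ preserves (5), so the invariant holds after step 1.

Consider the start of a round. By (5) we have $w(Z)\ge\rho2^j$. Thus $Z$ is a non-empty core, so it is $\rho/2$-heavy and the scale $\lceil\log|Z|\rceil$ is found. Let $[p,p']$ be the block containing this scale, and let $r$ be its length. As $p'+1$ is not found,
$$w(Z)<\rho2^{p'-1},\tag{6}$$
and hence $j<p'$. If $j>p-13rT$, then (4) holds and we stop. Otherwise we perform a round with $b=p-3$, which lies between $T$ and $L$.

*The round preserves (5).* By (6), the vertices of $Z\setminus H$ have degree at most $2w(Z)/2^b\le\Delta\rho$ in $G[Z]$, where $\Delta=2^{r+2}\le4\Lambda$. We have
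$$\frac\rho{8\Lambda\Delta}\ge\theta\qquad\text{and}\qquad2^j\Delta^{2T+1}\le2^{j+9rT}\le2^{p-4T}\le2^{b-T}.$$
By Lemma 1, step 4 cannot end while $Z\setminus(H\cup U)$ contains a $\rho$-heavy set with at most $2^j$ vertices. Therefore, after step 5, the set $X'=(X\cap Z)\setminus K$ satisfies $w(X')\le\rho|X'|$. By the stopping rule of step 5, the weight between $X'$ and $K$ is also at most $\rho|X'|$. Thus (5) holds with $K$ in place of $Z$, and step 6 preserves it.

*The round shrinks $Z$.* The set $U$ is $\theta$-heavy whenever it is non-empty, and it grows by at most $2^{b-T}$ vertices at a time. Suppose that its size exceeds $2^b$. Then, for each $i$ with $b-T<i\le b$, its size lies in $(2^{i-1},2^i]$ at some moment, and so $a_i\ge\theta/2$. This contradicts $\hat N(\theta/2)<T$.

Consequently, step 5 starts with $|K|\le2^{b+1}=2^{p-2}$. If $K$ reached size $2^{p-1}$, its weight would be at least $\rho2^{p-2}$, and the scale $p-1$ would be found. This contradicts the maximality of the block. So the round ends with $|Z|<2^{p-1}$.

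The next round therefore uses a lower block and a smaller $b$. The process must stop, and at that point (4) holds. ∎

We can now prove the main result.

*Proof (Proposition 6).* We apply Proposition 3 to $\mathcal C$, we also run Peel, and we return the better of the two sequences, say $\mathcal V$. The ratio $O(k)$ follows from Proposition 4.

For $1\le j\le L$ we have $2W2^{-3L}\le\delta_j\le W/2$, where the lower bound comes from the heaviest edge. Hence $3\rho\le\delta_j<6\rho$ for some $\rho\in\mathcal R$. Proposition 2 now gives
$$g_k^*\le288\sum_{\rho\in\mathcal R}\rho^2\min\{k,N(3\rho)\}.$$
By Lemma 2 and the bound $N(3\rho)\le L$,
$$\min\{k,N(3\rho)\}\le14T\min\Bigl\{k,\hat N\Bigl(\frac\rho4\Bigr)\Bigr\}+\Bigl(1+\frac LT\Bigr)\min\Bigl\{k,\hat N\Bigl(\frac\rho{64\Lambda^2}\Bigr)\Bigr\}.$$
For any $c>0$, summing a geometric series for each of the $k$ largest $a_j$ shows that
$$\sum_{\rho\in\mathcal R}\rho^2\min\{k,\hat N(\rho/c)\}\le\tfrac43c^2P_k(\mathcal C).$$
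Together with Proposition 3, these inequalities yield
$$g_k^*=O\bigl(T+L^{2/5}\log L\bigr)\,P_k(\mathcal C)=O(T)\,\sigma(\mathcal V).$$
Finally, (2) and (3) give $\sigma_0\le\frac47\sigma(\mathcal V)$, so $g(\mathcal V)\ge\frac37\sigma(\mathcal V)$. ∎

The factor $\log\log n$ may look like an artifact of the proof, but the same factor appears in a lower bound.

**Proposition 7.** *Fix an integer $C\ge1$. For infinitely many $n$ there are distributions $\mathbb P$ and $\mathbb Q$ on uneven graphs with $n$ vertices that have the following properties as $n\to\infty$.*

*(a) With probability $1-o(1)$, for all $k\ge\log n$, we have $g_k^*=\Omega(\log^2n)$ under $\mathbb P$ and $g_k^*=O(\log n\log\log n)$ under $\mathbb Q$.*

*(b) Every polynomial $f$ of degree at most $(\log n)^C$ in the edge weights satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

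By (a), an algorithm with ratio $o(\log n/\log\log n)$ distinguishes $\mathbb P$ from $\mathbb Q$. Property (b) is the usual low-degree evidence [16] that no efficient algorithm can do so. It is not a proof of hardness against all algorithms.

### 4.4 Hardness of Maximizing the Gain

It remains to prove Propositions 1, 5 and 7.

*Proof (Proposition 1).* We reduce from Sparsest Cut, which is NP-hard [9]. We are given an unweighted graph $H$ on $m$ vertices and a rational $c$, and we ask whether some vertex set $A$ has $\mathrm{cut}(A)<c|A|(m-|A|)$.

Adding a constant to all weights changes neither the scores nor the constraints, so we may use negative weights in the construction. Give the edges of $H$ weight $2-2c$ and its non-edges weight $-2c$. Add a source $s$ with $w(sv)=c(m-1)-\deg_H(v)$. Then
$$w(A\cup\{s\})=c|A|(m-|A|)-\mathrm{cut}(A).$$
In particular, $d(V)=0$. A positive gain is possible exactly when some set containing $s$ has density greater than $d(V)$, that is, exactly when $H$ has a sparse cut. ∎

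For the next proof, view a weighted graph as a symmetric probability distribution $\pi$ on ordered pairs of vertices, with marginal $\mu$. The Small-Set Expansion Hypothesis [18] states that for every $\eta>0$ there is $\beta>0$ for which it is NP-hard to distinguish the following two cases: some set $A$ with $\mu(A)=\beta$ has $\pi(A\times A)\ge(1-\eta)\beta$, or every such set has $\pi(A\times A)\le\eta\beta$.

We use the following consequence. It is Theorem 3.5 of Raghavendra, Steurer and Tulsiani [19] for a fixed small $\varepsilon$, combined with the standard bound $\Gamma_\lambda(x)\le x^{2/(1+\lambda)}$ on Gaussian noise stability.

**Lemma 3 ([19]).** *Assume the Small-Set Expansion Hypothesis. There is a rational $c\in(0,1)$ such that, for every integer $r\ge2$ and every $\gamma>0$, it is NP-hard to distinguish the following cases.*

- *Yes: there are $r$ disjoint sets $A$, each with $\mu(A)=1/r$ and $\pi(A\times A)\ge1/(2r)$.*
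- *No: every set $A$ has $\pi(A\times A)\le\mu(A)^{1+c}+\gamma$.*

The No case does not control very small sets, and these may produce a large gain. We get around this by calling the approximation algorithm repeatedly and deleting the small sets that it returns.

*Proof (Proposition 5).* Let $r=2^k$. Choose a rational $\nu_0>0$ with $\nu_0\le1/(8r)$ and $4(2\nu_0)^{c/4}<k^{-1/2}$, and let $\gamma=\nu_0^2$. Take an instance of Lemma 3 with $m$ vertices, all of positive measure, and let $M=rm$.

*Construction.* Replace each vertex $v$ by $\lceil M\mu(v)\rceil+1$ copies. Draw $(u,v)$ from $\pi$, and then draw a copy of $u$ and a copy of $v$ uniformly, subject to being distinct. The weight of a pair is $M$ times its probability. The total weight is $M$, all degrees are at most 2, and a set $A$ with $\mu(A)\ge1/r$ has at most $3M\mu(A)$ copies. Add isolated vertices, including the source, until $n=16M$. Call this graph $G$.

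For a set $U$ with $|U|\le\nu_0M$, let $G_U$ be obtained by setting to zero all weights incident to $U$. The weight of $G_U$ is positive and lies on at most $3M$ vertices, so $G_U$ is uneven. It also has $\sigma_0\le1$.

*Witnesses.* Call a set $X$ a *witness* if $w(X)>4M\nu^{1+c/4}$ in $G$, where $\nu=\max\{\nu_0,|X|/M\}$. We claim that a No instance has no witness. We may assume that $\nu\le1$. Let $x_v$ be the fraction of the copies of $v$ that lie in $X$, so that $\sum_v\mu(v)x_v\le\nu$. The set $A=\{v:x_v\ge\nu^{c/4}\}$ has $\mu(A)\le\nu^{1-c/4}$. Hence
$$\frac{w(X)}M\le\sum_{u,v}\pi(u,v)x_ux_v\le2\nu^{1+c/4}+\nu^{(1-c/4)(1+c)}+\gamma\le4\nu^{1+c/4}.$$

*Decision procedure.* Start with $U=\emptyset$. While $|U|\le\nu_0M$, run the assumed approximation algorithm on $G_U$, and proceed as follows.

- If one of its communities is a witness, accept.
- Otherwise, if one of its communities has fewer than $\nu_0M$ vertices and is $k^{-1/2}$-heavy in $G_U$, add that community to $U$.
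- Otherwise, reject.

The set $U$ grows with each addition and remains $k^{-1/2}$-heavy in $G$. If the loop ends, then $\nu_0M<|U|\le2\nu_0M$. By the choice of $\nu_0$, the set $U$ is then a witness, and we accept. Thus we never accept a No instance.

Now consider a Yes instance. For $1\le i\le k$, the copies of $2^i$ of the promised sets form a set with at most $3M2^i/r$ vertices. Its weight in $G_U$ is at least $M2^i/(2r)-2\nu_0M\ge M2^i/(4r)$. So $G_U$ has $k$ different scales with $\delta_j\ge1/24$, and Proposition 3 gives $g_k^*\ge k/6912-1$.

Suppose that we reject, and let $a_j$ be the profile in $G_U$ of the last output. If $2^j<\nu_0M$, then $a_j\le k^{-1/2}$. If $2^j=\nu M$ with $\nu\ge\nu_0$, then $a_j\le\min\{4\nu^{c/4},1/\nu\}$. In Proposition 2, the scales of the first kind contribute at most 1 to $\sum_{j\in J}a_j^2$, and those of the second kind are bounded by two geometric series. Hence the output has gain at most an absolute constant $C_0$. For $c_1=1/(7000\,C_0)$ and large $k$, this contradicts the ratio $c_1k$. ∎

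The last proof uses a version of the planted model of Applebaum, Barak and Wigderson [2], in which we plant at many scales at once.

*Proof (Proposition 7).* Let $\ell$ be a large integer, and set
$$m=2^\ell,\qquad h=\lceil\sqrt\ell\,\rceil,\qquad t=\ell^{C+1},\qquad D=t^{165},\qquad M=Dm,\qquad n=8M.$$
Then $\log n=\ell+O(\log\ell)$ and $(\log n)^C\le t$.

*Construction.* A table $x\in\mathbb Z_m^{M\times h}$ defines a bipartite graph on its $M$ rows and the $m$ possible values. The weight between a row and a value is the number of times that the value appears in the row. We add isolated vertices, including the source, to reach $n$ vertices. All the weight lies on at most $n/4$ vertices, so the graph is uneven. Also $\rho^*\le h$, since every row has degree $h$.

Under $\mathbb Q$, the table is uniform. To define $\mathbb P$, let $J$ be the set of integers in $[\ell/8,\ell/4]$, and take disjoint alphabets $\Sigma_j$ of size $2^j$ for $j\in J$. Independently, each row receives type $j\in J$ with probability $2^j/M$, and otherwise no type. The cells in a row of type $j$ receive independent uniform symbols from $\Sigma_j$. We call the outcome so far the *pattern*. Finally, each symbol, and each cell without a symbol, receives an independent uniform value in $\mathbb Z_m$.

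We will condition on a likely event. Let $F$ be a set of $e\le t$ cells that meets $r$ rows, and let $\Pi$ be a partition of $F$ into $b$ classes. View $(F,\Pi)$ as a bipartite multigraph in which each cell joins its row to its class, and put $\xi=e-r-b$. We say that $(F,\Pi)$ *occurs* if all cells of $F$ have symbols and the symbols agree within each class. If $(F,\Pi)$ is connected, this forces all its rows to have the same type, and so
$$\Pr[(F,\Pi)\text{ occurs}]=\sum_{j\in J}(2^j/M)^r\,2^{-j(e-b)}=M^{-r}\sum_{j\in J}2^{-j\xi}.\tag{7}$$
In general the probability is a product over the components, since they use disjoint rows.

Call a connected $(F,\Pi)$ *crowded* if $m^{\xi/8}>t^{6e}$. For given $r$ and $e$ there are at most $M^rt^{2e}$ sets $F$, and each has at most $t^e$ partitions. By (7), a crowded pair occurs with probability at most $M^{-r}t^{1-6e}$. Hence the probability that some crowded pair occurs is at most $t^2\sum_{e\ge1}t^{-3e}=o(1)$. We let $\mathbb P$ be the above distribution, conditioned on the event that none occurs. This event depends only on the pattern.

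*Part (a).* Under $\mathbb P$, by the Chernoff bound, with probability $1-o(1)$ each type $j$ has at least $2^{j-1}$ rows. Taking $2^{j-1}$ of these rows together with the values of $\Sigma_j$ shows that $\delta_{j+1}\ge h/4$. Proposition 3 and (2) give
$$g_k^*\ge|J|h^2/192-h^2/7=\Omega(\ell^2).$$

Under $\mathbb Q$, let $y=2^j\le m/D$. The probability that some $y$ rows and some $y$ values span weight at least $4y$ is at most
$$\binom My\binom my\binom{hy}{4y}\Bigl(\frac ym\Bigr)^{4y}\le\Bigl(\frac{9Mm}{y^2}\cdot\frac{h^4y^4}{m^4}\Bigr)^y\le\Bigl(\frac{9h^4}D\Bigr)^y.$$
These bounds sum to $o(1)$. So with probability $1-o(1)$ we have $\delta_j\le4$ at all these scales. There are only $O(\log D)=O(\log\ell)$ other scales $j\le L$, and at those $\delta_j\le h$. Proposition 2 gives $g_k^*=O(\ell+h^2\log\ell)=O(\ell\log\ell)$.

*Part (b).* The characters $\chi_\alpha$, for $\alpha\in\mathbb Z_m^{M\times h}$, form an orthonormal basis under $\mathbb Q$. Each edge weight is a sum of functions of single cells, so $f$ is a combination of characters whose supports have at most $t$ cells. By the Cauchy–Schwarz inequality, it suffices to prove that
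$$\sum_{1\le|\operatorname{supp}\alpha|\le t}|\mathbb E_{\mathbb P}\chi_\alpha|^2=o(1).\tag{8}$$

Let $\alpha$ have support $F$. Given the pattern, the expectation of $\chi_\alpha$ is 1 if all cells of $F$ have symbols and $\alpha$ sums to zero over the cells of each symbol. Otherwise it is 0. Call $\Pi$ *admissible* if it has no singleton class and $(F,\Pi)$ has no crowded component. Since the conditioning event has probability at least $1/2$,
$$0\le\mathbb E_{\mathbb P}\chi_\alpha\le2\sum_{\Pi\text{ admissible}}\Pr[(F,\Pi)\text{ occurs}]\cdot\mathbf 1[\alpha\text{ sums to zero on each class of }\Pi].$$
Here $\Pr$ refers to the unconditioned pattern. For a given $\Pi$, at most $m^{e-b}$ vectors $\alpha$ satisfy the last condition. The triangle inequality therefore gives
$$\Bigl(\sum_{\operatorname{supp}\alpha=F}|\mathbb E_{\mathbb P}\chi_\alpha|^2\Bigr)^{1/2}\le2\sum_{\Pi\text{ admissible}}\Pr[(F,\Pi)\text{ occurs}]\;m^{(e-b)/2}.\tag{9}$$

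Each term on the right is a product over components. By (7), a component with parameters $e'$, $r'$, $\xi'$ that is not crowded contributes
$$\Bigl(\frac{\sqrt m}M\Bigr)^{r'}\sum_{j\in J}\Bigl(\frac{\sqrt m}{2^j}\Bigr)^{\xi'}\le\Bigl(\frac{\sqrt m}M\Bigr)^{r'}t\,\max\{1,m^{\xi'/2}\}\le\Bigl(\frac{\sqrt m}M\Bigr)^{r'}t^{25e'}.$$
So the right-hand side of (9) is at most $2(\sqrt m/M)^rt^{26e}$.

Moreover, an admissible partition has $b\le e/2$ and, for large $\ell$, $\xi\le48e(\log t)/\ell\le e/6$. Hence it can exist only if $r=e-b-\xi\ge e/3$. Summing the square of (9) over $F$, we bound the left-hand side of (8) by
$$\sum_{e\ge1}\ \sum_{e/3\le r\le e}M^rt^{2e}\cdot4\Bigl(\frac m{M^2}\Bigr)^rt^{52e}\le4\sum_{e\ge1}e\Bigl(\frac{t^{54}}{D^{1/3}}\Bigr)^e=O(1/t).\qquad∎$$

## 5 Related Work

**Nested communities.** The model, the score, and the algorithm Peel are due to Tatti and Gionis [20]. They prove density properties of the peeling order, but no approximation ratio for the resulting sequence. Density-friendly decomposition [21] also produces nested subgraphs. For a likelihood objective based on degrees, its optimal segmentation can be found in polynomial time, and peeling gives a 2-approximation. The innermost set of that decomposition is the largest densest subgraph. The gain, in contrast, also depends on smaller sets inside that subgraph.

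**Dense subgraphs.** Peeling approximates $\rho^*$ within a factor of 2 [10]. With a size constraint, the algorithm of Bhaskara et al. [5] achieves ratio $O(n^{1/4+\varepsilon})$, so applying it separately to each $\delta_j$ gives only a polynomial ratio for our problem. Separating the vertices of highest degree and examining walks among the others goes back to Feige, Kortsarz and Peleg [12]. Andersen [1] finds dense subgraphs with a pruned power method; see Kapralov et al. [15] for recent progress on that local problem. The trade-off between the length of a walk and the size of the output is familiar from small-set expansion [3, 17], and the spectral bound at the end of Lemma 1 is essentially that of Hayes [14].

**Hardness.** Proposition 5 builds on the amplification theorem of [19]. Planting a small non-expanding set in an unbalanced bipartite graph was proposed as a hardness assumption in [2]. Low-degree analyses of related planted models appear in [7, 8, 11]. Conditioning away rare configurations is an established device in such analyses [4, 11]. A low-degree bound limits only one class of tests, and some general conjectures extending such bounds to all algorithms are known to fail [6].

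We are not aware of an earlier approximation guarantee for the gain. The new ingredients here are its description by the profile, the counting of scales in Lemma 2, and the lower bounds that use many scales at once.

## 6 Concluding Remarks

We asked how much of the variance that nested communities can explain is within reach of an efficient algorithm. For uneven graphs with one source and non-negative weights, peeling has ratio $\Theta(\min\{k,\log n\})$. This is conditionally optimal up to a constant for fixed $k$, while for large $k$ it can be improved to $O(\log n/\log\log n)$. The improvement is asymptotic, and we do not propose Zoom as a practical replacement for peeling.

Several questions remain. The lower bound for $k\ge\log n$ rests on low-degree evidence, and a worst-case reduction would be preferable. We have no matching lower bound when $k$ grows with $n$ but is $o(\log n)$. Finally, a large source set changes the number of pairs at the small scales, and the best ratio may then depend on the size of that set.
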